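\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bn}{\bar{n}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact minimax estimation over ellipsoids:\\
when do finitely many coordinates suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the many normal means model, Pinsker's linear estimator over a compact
ellipsoid ignores all but finitely many observations. We ask whether these
can also suffice for the exact minimax risk over all estimators. Let $a_i$ be
the semi-axes and $\eps_i^2$ the noise variances. If
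$\sum_i\eps_i^4/a_i^2=\infty$, as in white noise of any level, then an explicit
finite number of observations attains the minimax risk exactly, and a least
favorable prior lives on the boundary of a finite dimensional section.
The condition is sharp: if the series converges, a change of $a_1$ and $\eps_1$
makes every observation indispensable, although Pinsker's estimator uses only one.
As a consequence, exactly optimal allocations of a finite measurement budget
exist, and each measures a finite initial segment of coordinates.
For compact $\ell_p$-bodies in white noise, finitely many observations suffice
if and only if $p\le2$.
\end{abstract}

\section{Introduction}

Consider independent observations
\begin{align}
\label{model}
X_i=\theta_i+\eps_iZ_i,\qquad Z_i\sim N(0,1),\qquad
\eps_i^2=\sigma_i^2/n_i,\qquad i\in\mathbb{N},
\end{align}
where $\sigma_i>0$ are known and $\theta$ belongs to a compact set
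$\Theta\subset\ell_2$. Following Belitser (2015), we regard $n_i\in[0,\infty)$
as the number of measurements of $\theta_i$, and call $\bn=(n_i,\,i\in\mathbb{N})$
an \emph{allocation} with \emph{budget} $\sum_in_i$.
If $n_i=0$, then $X_i$ is not observed and $\eps_i=\infty$. The minimax risk is
$r(\bn,\Theta)=\inf_{\hth}\sup_{\theta\in\Theta}\E_\theta\|\hth-\theta\|^2$,
with the infimum over all estimators.

The uniform allocation $(n,n,\ldots)$ has an infinite budget. To compare it with
other allocations, Belitser (2015) introduced the \emph{effective measurement
budget}: the least budget that remains after deleting observations without changing
the minimax \emph{linear} risk. For ellipsoids it is always finite, because the
weights of Pinsker (1980) vanish from some index on. For hyperrectangles no
observation can be deleted.

We study the same notion for the risk $r$ itself: can the tail of the data be
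discarded at no cost whatsoever? Pinsker's theorem, which says that the two risks
are asymptotically equivalent, does not decide this. There is also a reason to
expect a negative answer. A coordinate that is too small to be worth estimating
may still reveal how much of the constraint has been used up. This is information
about the large coordinates, and a nonlinear estimator can exploit it.

It turns out that, for an ellipsoid with semi-axes $a_i$, the answer is governed by
the series $\sum_i\eps_i^4/a_i^2$, which plays no role in the linear theory.
If it diverges, finitely many observations suffice, and we bound their number
without any asymptotics. If it converges, all observations are needed for a
suitable choice of $a_1$ and $n_1$. In white noise ($\eps_i$ constant) the series
always diverges. For instance, the exact minimax estimator over a Sobolev ball of
periodic functions with zero mean is, at every noise level, a trigonometric polynomial
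computed from finitely many empirical Fourier coefficients.

The closest results known to us concern a fixed finite dimension. For sufficiently
small parameter sets, least favorable priors lie on the boundary; see Casella and
Strawderman (1981), DasGupta (1985) and Berry (1990). From this literature we take
the idea of excluding interior maxima of a risk function through its second
derivatives. For large sets the boundary property fails: on a ball the prior occupies
several spheres, whose number is bounded from below by Barletta and Dytso (2026).
Dytso et al.\ (2018) give conditions under which the support is nowhere dense.
For infinite dimensional ellipsoids, Belitser and Levit (1995) and Allard (2025)
refine Pinsker's asymptotics. We are not aware of an earlier exact reduction of the
nonlinear problem to finite dimension.

Section \ref{sec_prelim} states the problem and collects the tools.
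Section \ref{sec_ell} proves both directions of the series test and works out
Sobolev and analytic ellipsoids. Section \ref{sec_opt} applies the test to optimal
allocation. Section \ref{sec_lp} treats hyperrectangles and other $\ell_p$-bodies,
and Section \ref{sec_disc} lists what remains open.

\section{Preliminaries and statement of the problem}
\label{sec_prelim}

Let $\infty>a_1\ge a_2\ge\ldots>0$ and $a_i\to0$. Put
$q(\theta)=\sum_i\theta_i^2/a_i^2$ and
\[
\cE=\{\theta:\,q(\theta)\le1\},\qquad
\Theta_p=\Big\{\theta:\,\sum\nolimits_i|\theta_i/a_i|^p\le1\Big\},\quad 0<p<\infty .
\]
Let $\Theta_\infty$ be the hyperrectangle $\{\theta:|\theta_i|\le a_i,\ i\in\mathbb{N}\}$.
Throughout, $\Theta$ is one of these sets and is compact in $\ell_2$, which is
automatic for $p\le2$. Its section $\{\theta\in\Theta:\theta_i=0,\ i>d\}$ is
denoted by $\Theta^d$ and identified with a subset of $\mathbb{R}^d$.
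We write $\bn^d=(n_1,\ldots,n_d,0,0,\ldots)$, and $e_i$ for the $i$th unit vector.

Our object is the \emph{effective dimension}
\[
D(\bn,\Theta)=\min\{d\ge0:\ r(\bn^d,\Theta)=r(\bn,\Theta)\},
\qquad\min\varnothing=\infty.
\]
Note that only the data are truncated here, and not the parameter set.

We first recall the linear theory (Pinsker (1980), Belitser and Levit (1995)).
Let $R$ denote the minimax risk over estimators $(\lambda_iX_i)$.
If all $n_i>0$, then
\begin{align}
\label{pinsker}
R(\bn,\cE)=t^2+\sum_i\lambda_i^2\eps_i^2=\sum_i\lambda_i\eps_i^2
=\max_{\theta\in\cE}\sum_i\frac{\theta_i^2\eps_i^2}{\theta_i^2+\eps_i^2},
\end{align}
where the optimal weights are $\lambda_i=(1-t/a_i)_+$ and $t>0$ solves
$\sum_i\eps_i^2\lambda_i/a_i=t$. Thus Pinsker's estimator uses the coordinates
with $a_i>t$. The same formulas hold on $\cE^d$. The last expression in
\eqref{pinsker} is the linear risk of an inscribed hyperrectangle, so the
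one-dimensional bound of Donoho et al.\ (1990) gives, for $n_1,\ldots,n_d>0$,
\begin{align}
\label{dlm}
r(\bn,\cE^d)\le R(\bn,\cE^d)\le1.25\,r(\bn,\cE^d).
\end{align}
We also use the van Trees inequality (Gill and Levit (1995)): for one normal mean
with noise variance $\eps^2$, the squared cosine prior on $[-u,u]$ has Bayes risk at least
\begin{align}
\label{vt}
\eps^2/(1+\pi^2\eps^2/u^2).
\end{align}

Let $r(\bn,\Pi)$ be the Bayes risk of a prior $\Pi$. A prior on $\Theta$ is
\emph{least favorable} if $r(\bn,\Pi)=r(\bn,\Theta)$, and \emph{symmetric} if it is
invariant under all sign changes of coordinates. The first lemma is standard.

\begin{lemma}
\label{lem_lfp}
For every allocation, $\Theta$ and each $\Theta^d$ carry a symmetric least favorable
prior. If $\Pi$ is least favorable on $\Theta^d$, the risk of its posterior mean is at
most $r(\bn,\Theta^d)$ on $\Theta^d$, with equality $\Pi$-almost everywhere.
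\end{lemma}

\begin{proof}
By martingale convergence, $r(\bn,\Pi)$ is the infimum of the integrated risks of
bounded estimators that depend on finitely many observations. These have continuous
risk functions. Hence $r(\bn,\cdot)$ is an infimum of weakly continuous linear
functionals, and it attains its maximum over the priors on a compact set.
Averaging a maximizer over independent random signs gives a symmetric maximizer.

Let $\Pi$ be a maximizer on $\Theta^d$, with value $r^*$, and fix $\theta\in\Theta^d$.
Let $\hth_s$ be the posterior mean for $(1-s)\Pi+s\delta_\theta$. Then
$r^*\ge(1-s)r^*+s\E_\theta\|\hth_s-\theta\|^2$. Letting $s\downarrow0$ gives
$\E_\theta\|\hth_0-\theta\|^2\le r^*$. Since a Bayes risk never exceeds the minimax
risk, the claims for $\Theta^d$ follow. Finally,
$r(\bn,\Theta)\le r(\bn,\Theta^d)+\sup_{\theta\in\Theta}\sum_{i>d}\theta_i^2$,
and the last term tends to zero by compactness. So the maximal Bayes risk on
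$\Theta$ equals $r(\bn,\Theta)$.
\end{proof}

\begin{lemma}
\label{lem_drop}
Let $\bn'$ be obtained from $\bn$ by replacing the positive entries $n_j$, $j\in J$,
by zero. Suppose that $r(\bn',\Theta)=r(\bn,\Theta)$. Then a symmetric least
favorable prior $\Pi$ for $\bn$ is least favorable for $\bn'$, and
$\Pi(\theta_j=0)=1$ for $j\in J$.
\end{lemma}

\begin{proof}
Equality must hold throughout $r(\bn,\Pi)\le r(\bn',\Pi)\le r(\bn',\Theta)$.
Hence the two posterior means agree almost surely. Under $\bn'$ the posterior mean of
$\theta_j$, $j\in J$, is zero by symmetry. Therefore
$\E\theta_j^2=\E[\theta_jX_j]=\E[\E(\theta_j|X)X_j]=0$.
\end{proof}

Now let $n_1,\ldots,n_d>0$ and fix a prior on $\Theta^d$. Write $\vartheta$ for a
draw from the posterior given $(X_1,\ldots,X_d)=x$, and $\langle\cdot\rangle$ for
the posterior expectation. Define
\[
\hth=\langle\vartheta\rangle,\qquad \eta=\vartheta-\hth,\qquad
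V_i=\langle\eta\,\eta_i\rangle,\qquad V_{ji}=\langle\eta_j\eta_i\rangle .
\]
The posterior is an exponential family with natural parameters $x_i/\eps_i^2$.
So $\hth$ is smooth with bounded derivatives, and the familiar cumulant identities
hold (cf.\ Brown (1971), Guo et al.\ (2011)):
\begin{align}
\label{cumul}
\partial_i\hth=\eps_i^{-2}V_i,\qquad
\partial_i^2\hth=\eps_i^{-4}\langle\eta\,\eta_i^2\rangle .
\end{align}
For $\theta\in\mathbb{R}^d$ put $\rho_i(\theta)=\E_\theta(\hth_i-\theta_i)^2$,
$\rho=\sum_{i\le d}\rho_i$, and
\[
v_i(\theta)=\E_\theta\langle\eta_i^2\rangle,\qquad
w_i(\theta)=\E_\theta\big[\|\hth-\theta\|\,\langle\|\eta\|\eta_i^2\rangle\big].
\]

\begin{lemma}
\label{lem_curv}
At every $\theta\in\mathbb{R}^d$ and for every $i\le d$,
\[
\tfrac12\eps_i^4\,\partial_i^2\rho\ge(\eps_i^2-v_i)^2-w_i,
\qquad v_i\le\eps_i\sqrt{\rho_i}.
\]
\end{lemma}

\begin{proof}
Differentiate $\rho(\theta)=\E\|\hth(\theta+\eps Z)-\theta\|^2$ twice, where
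$\eps Z=(\eps_iZ_i)_{i\le d}$. By \eqref{cumul},
\[
\tfrac12\eps_i^4\,\partial_i^2\rho
=\E_\theta\|V_i-\eps_i^2e_i\|^2
+\E_\theta\big[(\hth-\theta)\cdot\langle\eta\,\eta_i^2\rangle\big].
\]
The first term is at least $(v_i-\eps_i^2)^2$ by Jensen's inequality, and the second
is at least $-w_i$. Gaussian integration by parts gives
$v_i=\eps_i^2\E_\theta\partial_i\hth_i=\eps_i\E_\theta[Z_i(\hth_i-\theta_i)]
\le\eps_i\sqrt{\rho_i}$.
\end{proof}

\section{Effective dimension for ellipsoids}
\label{sec_ell}

We begin by showing that one unmeasured coordinate makes all later measurements useless.

\begin{lemma}
\label{lem_gap}
If $n_k=0$, then $D(\bn,\cE)\le k-1$.
\end{lemma}

\begin{proof}
Let $\hth$ be the posterior mean for a symmetric least favorable prior on $\cE^k$.
It depends only on observations with $i<k$, and $\hth_i=0$ for $i\ge k$.
Its risk at $\theta\in\cE$ therefore equals its risk at
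$\big(\theta_1,\ldots,\theta_{k-1},(\sum_{i\ge k}\theta_i^2)^{1/2}\big)\in\cE^k$.
This is at most $r(\bn,\cE^k)\le r(\bn,\cE)$.
\end{proof}

\begin{remark}
\label{rem_emb}
By Lemma \ref{lem_gap}, deleting any single observation $X_k$ with
$k\le D(\bn,\cE)$ strictly increases the minimax risk. Hence the effective
measurement budget for the risk $r$ is exactly $\sum_{i\le D(\bn,\cE)}n_i$.
If $D(\bn,\cE)=\infty$, no observation can be deleted.
\end{remark}

The following theorem is the main result.

\begin{theorem}
\label{th1}
Let $n_1,\ldots,n_d>0$ and
\begin{align}
\label{cond}
\sum_{i=1}^d\frac{\eps_i^4}{a_i^2}\Big(1-\frac{a_{d+1}}{a_i}\Big)^2
\ge9R(\bn,\cE^d).
\end{align}
Then $r(\bn,\cE)=r(\bn^d,\cE)=r(\bn,\cE^d)$, so that $D(\bn,\cE)\le d$.
Every least favorable prior on $\cE^d$ is concentrated on $\{q=1\}$ and is least
favorable on $\cE$, and its posterior mean is minimax on $\cE$.
If also $\sup_ia_i/\eps_i<\infty$, this is the only minimax estimator up to null sets.
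\end{theorem}

To verify \eqref{cond}, one may replace $R(\bn,\cE^d)$ by its upper bound
$R(\bn,\cE)$ or by $a_1^2$.

\begin{proof}
Let $\Pi$ be least favorable on $\cE^d$, and use the notation of
Lemma \ref{lem_curv}. Write $\tau=a_{d+1}$, $r_d=r(\bn,\cE^d)$ and
$R=R(\bn,\cE^d)$. By Lemma \ref{lem_lfp}, $\rho\le r_d\le R$ on $\cE^d$.
We will improve this to
\begin{align}
\label{key}
\rho(\theta)+\tau^2(1-q(\theta))\le r_d,\qquad\theta\in\cE^d.
\end{align}
Inequality \eqref{key} holds on $\{q=1\}$. It is thus enough to show that its left
hand side has no maximum in the interior of $\cE^d$.

Suppose that $\theta$ is such a maximum. At this point
$\frac12\partial_i^2\rho\le\tau^2/a_i^2$, so Lemma \ref{lem_curv} gives
$(\eps_i^2-v_i)^2\le\eps_i^4\tau^2/a_i^2+w_i$. Taking square roots,
\[
0\le\eps_i^2(1-\tau/a_i)\le v_i+\sqrt{w_i},\qquad i\le d.
\]
Divide by $a_i$, and apply \eqref{cond} and the triangle inequality in $\mathbb{R}^d$:
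\begin{align}
\label{triangle}
3\sqrt R\le\Big(\sum_{i\le d}\frac{v_i^2}{a_i^2}\Big)^{1/2}
+\Big(\sum_{i\le d}\frac{w_i}{a_i^2}\Big)^{1/2}.
\end{align}

The ellipsoid constraint bounds both sums independently of $d$. Indeed,
$\vartheta$ and $\hth$ lie in $\cE^d$, so $q(\eta)\le4$. Also
$\langle q(\eta)\rangle\le\langle q(\vartheta)\rangle\le1$. Hence
$\sum_iv_i/a_i^2\le1$ and $\langle q(\eta)^2\rangle\le4$. With $v=\sum_{i\le d}v_i$,
the first of these bounds and two applications of the Cauchy--Schwarz inequality give
\begin{align}
\label{sums}
\sum_{i\le d}\frac{v_i^2}{a_i^2}\le v,\qquad
\sum_{i\le d}\frac{w_i}{a_i^2}
=\E_\theta\big[\|\hth-\theta\|\langle\|\eta\|q(\eta)\rangle\big]\le2\sqrt{\rho v}.
\end{align}
To bound $v$, take any $\lambda\in\mathbb{R}^d$ and put
$s^2=\sum_i\lambda_i^2\eps_i^2$, $u=\max_i|1-\lambda_i|a_i$.
The maximal risk of $(\lambda_iX_i)$ on $\cE^d$ is $s^2+u^2$.
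By Lemma \ref{lem_curv} and the Cauchy--Schwarz inequality,
\[
v\le\sum_i|\lambda_i|\eps_i\sqrt{\rho_i}+u\sum_i\frac{v_i}{a_i}
\le s\sqrt\rho+u\sqrt v\le\sqrt{(s^2+u^2)(\rho+v)} .
\]
Minimizing over $\lambda$ gives $v^2\le R(R+v)$, whence $v\le1.69R$.
By \eqref{sums}, the right hand side of \eqref{triangle} is then at most
$(1.3+\sqrt{2.6})\sqrt R<3\sqrt R$. This contradiction proves \eqref{key}.

Now let $\theta\in\cE$ and $\theta'=(\theta_1,\ldots,\theta_d)$.
The risk of $\hth$ at $\theta$ is
\[
\rho(\theta')+\sum_{i>d}\theta_i^2\le\rho(\theta')+\tau^2(1-q(\theta'))\le r_d .
\]
Thus $r(\bn^d,\cE)\le r_d\le r(\bn,\cE)\le r(\bn^d,\cE)$, the estimator $\hth$ is
minimax on $\cE$, and $\Pi$ is least favorable there. Since $\rho=r_d$
$\Pi$-almost everywhere, \eqref{key} forces $\Pi(q=1)=1$.

Any minimax estimator is Bayes for $\Pi$, so it equals $\hth$ almost surely under the
marginal law of $X$. If $\sup_ia_i/\eps_i<\infty$, then
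$\sum_i\theta_i^2/\eps_i^2<\infty$ on $\cE$. The laws of $X$ for $\theta\in\cE$ are
then mutually equivalent, and uniqueness follows.
\end{proof}

The series in \eqref{cond} is not an artifact of the proof. In the next family of
models, a similar condition is necessary.

\begin{theorem}
\label{th2}
There is an absolute constant $c>0$ with the following property.
Let all $n_i>0$, $a_1=6\eps_1$ and $a_2\le c\eps_1$. Then Pinsker's estimator uses
only $X_1$, and $R(\bn,\cE)=\frac{36}{37}\eps_1^2$. However, for $d\in\mathbb{N}$,
\[
D(\bn,\cE)\le d\quad\text{implies}\quad
S:=\sum_{i=2}^d\frac{\eps_i^4}{a_i^2}\ge c^2\eps_1^2 .
\]
\end{theorem}

\begin{proof}
By scaling, assume $\eps_1=1$. If $c\le6/37$, then $t=6/37$ in \eqref{pinsker},
which gives the first claim. Suppose that $D(\bn,\cE)\le d$. Let $\Pi$ be a symmetric
least favorable prior on $\cE$, and let $\E$ refer to the joint law of $(\theta,X)$.

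\emph{Step 1: the prior lives on the boundary.}
By Lemma \ref{lem_drop}, $\Pi$ is carried by $\cE^d$ and is least favorable on $\cE$
for $\bn^d$. Setting $\theta_{d+1}=\pm a_{d+1}(1-q(\theta))^{1/2}$, with an independent
random sign, gives another prior on $\cE$. Its Bayes risk under $\bn^d$ is larger by
$a_{d+1}^2\E(1-q(\theta))$. Hence $q(\theta)=1$ almost surely.

\emph{Step 2: posterior covariances are small.}
The prior $\Pi$ is least favorable on $\cE^d$, so $\Pi$-almost every $\theta$
maximizes $\rho$ on $\cE^d$. Decreasing $|\theta_i|$ does not leave this set, and therefore
\[
0\le\tfrac12\theta_i\partial_i\rho(\theta)
=\E_\theta\big[\theta_i(\hth-\theta)\cdot(\eps_i^{-2}V_i-e_i)\big].
\]
Integrate with respect to $\Pi$ and use $\E[\theta_i(\hth-\theta)|X]=-V_i$.
With $m_i=(\E\theta_i^2)^{1/2}$, we obtain
\begin{align}
\label{cov}
\E V_{1i}^2\le\E\|V_i\|^2\le\eps_i^2\,\E V_{ii}\le\eps_i^2m_i^2 .
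\end{align}

\emph{Step 3: use of the boundary equation.}
Let $\xi=\operatorname{sign}(X_1)(\theta_1-\hth_1)$, so that $\E\xi=0$.
For $2\le i\le d$, write $\theta_i^2=\theta_iX_i-\eps_i\theta_iZ_i$.
Condition on $X$ in the first term, and integrate by parts in $Z_i$ in the second.
By \eqref{cumul} and \eqref{cov},
\[
\big|\E[\xi\theta_i^2]\big|
=\big|\E[\operatorname{sign}(X_1)V_{1i}(X_i+\theta_i)]\big|
\le\eps_im_i(\eps_i+2m_i).
\]
Step 1 gives $\theta_1^2/36=1-\sum_{i=2}^d\theta_i^2/a_i^2$. Moreover,
$\sum_im_i^2/a_i^2=1$, and $2\eps_i\le2(a_2\sqrt S)^{1/2}\le a_2+\sqrt S$ for
$2\le i\le d$. Consequently,
\begin{align}
\label{leak}
\tfrac1{36}\big|\E[\xi\theta_1^2]\big|
\le\sum_{i=2}^d\frac{\eps_i^2}{a_i}\,\frac{m_i}{a_i}
+\sum_{i=2}^d2\eps_i\frac{m_i^2}{a_i^2}\le2\sqrt S+a_2 .
\end{align}

\emph{Step 4: comparison with one dimension.}
For a symmetric law $\mu$ of $\theta_1$ on $[-6,6]$, put $g=\E(\theta_1|X_1)$ and
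\[
b(\mu)=\E(\theta_1-g)^2,\qquad
\Psi(\mu)=\E[\operatorname{sign}(X_1)(\theta_1-g)\theta_1^2].
\]
Let $r_1=\max_\mu b(\mu)$. Averaging over the sign of $\theta_1$ shows that
\[
\Psi(\mu)=\E\operatorname{Cov}\big(|\theta_1|\tanh|\theta_1X_1|,\ \theta_1^2\,\big|\,X_1\big).
\]
For $X_1\ne0$, both arguments are strictly increasing in $|\theta_1|$.
So $\Psi(\mu)\ge0$, with equality only if $|\theta_1|$ is a constant $u$. In that case,
by \eqref{vt},
\[
b(\mu)=u^2e^{-u^2/2}\,\E\frac1{\cosh(uZ_1)}\le\frac2e<\frac1{1+\pi^2/36}\le r_1 .
\]
Both $\Psi$ and $b$ are weakly continuous by dominated convergence. By compactness,
$\gamma=\min_\mu[\Psi(\mu)+r_1-b(\mu)]$ is a positive absolute constant.

Now let $\mu$ be the first marginal of $\Pi$. The coordinates $i\ge2$ contribute at most
$a_2^2$ to the Bayes risk of $\Pi$, and this Bayes risk is at least $r_1$. Hence
\[
r_1-a_2^2\le\E(\theta_1-\hth_1)^2=b(\mu)-\E(\hth_1-g)^2 .
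\]
As $b(\mu)\le r_1$, both $r_1-b(\mu)$ and $\E(\hth_1-g)^2$ are at most $a_2^2$.
In particular, $\Psi(\mu)\le|\E[\xi\theta_1^2]|+36a_2$, and \eqref{leak} yields
$\gamma\le72(\sqrt S+a_2)+a_2^2$. With $c=\min\{6/37,\gamma/146\}$, this is
impossible if $\sqrt S<c$.
\end{proof}

Together the two theorems give a series test.

\begin{corollary}
\label{cor}
If $\sum_i\eps_i^4/a_i^2=\infty$, then $D(\bn,\cE)<\infty$.
If the series converges, then $a_1$ and $n_1$ can be changed, with all other
parameters kept fixed, so that $D(\bn,\cE)=\infty$.
\end{corollary}

\begin{proof}
Let the series diverge. If some $n_k=0$, apply Lemma \ref{lem_gap}. Otherwise the left
hand side of \eqref{cond} tends to infinity with $d$ by Fatou's lemma, while the right
hand side is at most $9a_1^2$. If the series converges, take $a_1=6\eps_1$ with
$\eps_1$ so large that $a_2\le c\eps_1$ and
$\sum_{i\ge2}\eps_i^4/a_i^2<c^2\eps_1^2$, and apply Theorem \ref{th2}.
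\end{proof}

In particular, $D(\bn,\cE)$ is finite whenever $\inf_i\sigma_i>0$ and $\sup_in_i<\infty$.

\begin{remark}
Infinite effective dimension already occurs for power sequences: take $\sigma_i=1$,
$a_i=6i^{-3m}$ and $n_i=i^{4m}$, with $m$ large. The bound of Theorem \ref{th1} can
also have the exact order. Take $a_i=i^{-\alpha}$ and $\eps_i=1$ for $i\ge2$, and let
$a_1=6\eps_1\to\infty$. Theorems \ref{th1} and \ref{th2} then give
$D(\bn,\cE)\asymp\eps_1^{2/(2\alpha+1)}$. In both cases Pinsker's estimator uses one coordinate.
\end{remark}

In the next two examples $\bn=(n,n,\ldots)$, $D_n=D(\bn,\cE)$, and $d_n$ is the number
of coordinates used by Pinsker's estimator. Asymptotic relations refer to $n\to\infty$.

\begin{example}
\label{ex_sob}
Take the Sobolev ellipsoid $a_i=i^{-\alpha}$, with $\sigma_i=i^\beta$,
$\alpha>0$ and $\beta\ge0$. Here $d_n\asymp n^{1/(2\alpha+2\beta+1)}$,
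$R(\bn,\cE)\asymp d_n^{-2\alpha}$, and $r(\bn,\cE)\sim R(\bn,\cE)$ by Pinsker's theorem.
We claim that
\begin{align}
\label{sob}
(1-o(1))\,d_n\le D_n\le C_{\alpha,\beta}\,d_n^{\,1+\frac1{2\alpha+4\beta+1}} .
\end{align}
The upper bound holds because the left hand side of \eqref{cond} is of order
$n^{-2}d^{2\alpha+4\beta+1}$. For the lower bound, Lemma \ref{lem_drop} and
\eqref{pinsker} give
\[
r(\bn,\cE)=r(\bn,\cE^{D_n})\le R(\bn,\cE)-\sum\nolimits_{i>D_n}\lambda_i^2\eps_i^2 .
\]
So the last sum is $o(R(\bn,\cE))$. For each fixed $\kappa\in(0,1)$, the sum over
$i>\kappa d_n$ is of order $R(\bn,\cE)$. Hence $D_n>\kappa d_n$ for large $n$.

The bound is informative for a fixed $n$ as well. For $\alpha=2$, $\beta=0$ and
$n=10^4$, we have $d_n=9$ and $R(\bn,\cE)<5.8\cdot10^{-4}$. At $d=29$ the left hand
side of \eqref{cond} exceeds $6\cdot10^{-3}$. Thus the exact minimax estimator is a
function of $X_1,\ldots,X_{29}$.
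\end{example}

\begin{example}
Take the analytic ellipsoid $a_i=e^{-\alpha i}$, $\alpha>0$, with $\sigma_i=1$.
Then $t\asymp e^{-\alpha d_n}\asymp n^{-1/2}$ and $R(\bn,\cE)\le d_n/n$. We have
\[
d_n-O(1)\le D_n\le d_n+\frac{\log\log n}{2\alpha}+O(1),
\qquad\text{so that}\quad D_n\sim\frac{\log n}{2\alpha}.
\]
For the upper bound, keep only the term $i=d$ in \eqref{cond}. For the lower bound,
note that $\cE$ contains the hyperrectangle with half-sides
$c_\alpha n^{-1/2}e^{\alpha(d_n-i)/2}$, $i\le d_n$, if $c_\alpha>0$ is small.
Applying \eqref{vt} in each coordinate gives $r(\bn,\cE)\ge(d_n-O(1))/n$.
On the other hand, Lemma \ref{lem_drop} gives $r(\bn,\cE)=r(\bn,\cE^{D_n})\le D_n/n$.
\end{example}

\section{Optimal allocation for ellipsoids}
\label{sec_opt}

For $n>0$, let $\mathcal{N}_n=\{\bn:\,n_i\ge0,\ \sum_in_i\le n\}$. Belitser (2015)
studies the minimum of the linear risk over $\mathcal{N}_n$. The corresponding problem
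for all estimators is
\begin{align}
\label{opt}
r_o(n)=\inf_{\bn\in\mathcal{N}_n}r(\bn,\cE).
\end{align}
Looking at the first coordinate alone shows that $r_o(n)>0$.

\begin{theorem}
\label{th3}
The infimum in \eqref{opt} is attained. Every optimal allocation has support
$\{1,\ldots,k\}$ for a finite $k$. Moreover, $k\le d$ whenever
\begin{align}
\label{cond_opt}
\bigg(\sum_{i=1}^d\Big[\frac{\sigma_i^2}{a_i}
\Big(1-\frac{a_{d+1}}{a_i}\Big)\Big]^{2/3}\bigg)^3\ge12\,n^2r_o(n).
\end{align}
These statements hold provided \eqref{cond_opt} is satisfied for some $d$.
This is the case if $\sum_i(\sigma_i^2/a_i)^{2/3}=\infty$, and in particular if
$\inf_i\sigma_i>0$.
\end{theorem}

The statement on optimal allocations in the abstract is to be read under this
proviso. The assumption $\inf_i\sigma_i>0$ is part of the model in Belitser (2015).

\begin{proof}
The last claim follows from Fatou's lemma. Fix $d$ satisfying \eqref{cond_opt}, and
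let $\bn\in\mathcal{N}_n$ have $r(\bn,\cE)\le\frac{16}{15}r_o(n)$. We first show that
$D(\bn,\cE)\le d$. By Lemma \ref{lem_gap}, we may assume $n_1,\ldots,n_d>0$.
Put $c_i=\sigma_i^4a_i^{-2}(1-a_{d+1}/a_i)^2$. H\"older's inequality,
\eqref{cond_opt} and \eqref{dlm} give
\[
\sum_{i\le d}\frac{c_i}{n_i^2}\ge\frac1{n^2}\Big(\sum_{i\le d}c_i^{1/3}\Big)^3
\ge12\,r_o(n)\ge11.25\,r(\bn,\cE)\ge9R(\bn,\cE^d),
\]
so Theorem \ref{th1} applies.

The infimum in \eqref{opt} may therefore be taken over the compact simplex of
allocations supported in $\{1,\ldots,d\}$. There the data are equivalent to
$\sqrt{n_i}\,\theta_i/\sigma_i+Z_i$, $i\le d$. Their law is continuous in $\bn$ in total
variation, uniformly over $\cE$. Estimators may be taken with values in $\cE$, so the
loss is bounded. Thus $r(\cdot,\cE)$ is continuous on the simplex and attains its minimum.

Let $\bn$ be optimal and $k=D(\bn,\cE)\le d$. Lemma \ref{lem_gap} shows that
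$n_1,\ldots,n_k>0$. Suppose that $\sum_{i>k}n_i>0$. Split this amount into positive
shares, one for each $i\in\mathbb{N}$, and add them to $\bn^k$. The resulting allocation
$\bar m\in\mathcal{N}_n$ amounts to the data of $\bn^k$ together with extra observations
$Y_i$ of all $\theta_i$, in independent centered Gaussian noise.
A least favorable prior $\Pi$ for $\bar m$ satisfies
\[
r_o(n)\le r(\bar m,\Pi)\le r(\bn^k,\Pi)\le r(\bn^k,\cE)=r_o(n).
\]
Hence the posterior mean $\hth$ under $\bn^k$ is also the posterior mean under $\bar m$.
For every $i$ this gives
\[
0=\E[(\theta_i-\hth_i)Y_i]=\E[(\theta_i-\hth_i)\theta_i]=\E(\theta_i-\hth_i)^2,
\]
contradicting $r_o(n)>0$.
\end{proof}

\begin{example}
In the setting of Example \ref{ex_sob}, the sub-optimal allocation of Belitser (2015)
measures $d_s\asymp n^{1/(2\alpha+2\beta+2)}$ coordinates and has linear risk of order
$d_s^{-2\alpha}$. This risk bounds $r_o(n)$ from above. The left hand side of
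\eqref{cond_opt} is of order $d^{2\alpha+4\beta+3}$. So every exactly optimal allocation
measures $O\big(d_s^{\,1+1/(2\alpha+4\beta+3)}\big)$ coordinates.
\end{example}

\section{Effective dimension for hyperrectangles and other $\ell_p$-bodies}
\label{sec_lp}

Ellipsoids are the boundary case among the $\ell_p$-bodies.

\begin{theorem}
\label{th4}
Let all $n_i>0$, and let $\Theta_p$ be compact.
\begin{itemize}
\item[(i)] If $0<p\le2$, $6a_1a_k\le\eps_k^2$ and $2a_{d+1}^2\le a_k^2$ for some $k$,
then $D(\bn,\Theta_p)\le d$.
\item[(ii)] If $2<p\le\infty$, then deleting any one observation strictly increases
the minimax risk.
\end{itemize}
In particular, if $\inf_i\eps_i>0$, then $D(\bn,\Theta_p)<\infty$ if and only if $p\le2$.
\end{theorem}

\begin{proof}
(i) Note that $k\le d$. Let $\rho$ be the risk of the posterior mean for a symmetric
least favorable prior on $\Theta_p^d$. As $\Theta_p\subseteq\cE$, we have $v_k\le a_k^2$
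and $w_k\le4a_1^2a_k^2$ on $\Theta_p^d$. With $y=a_1a_k/\eps_k^2\le1/6$,
Lemma \ref{lem_curv} gives $\frac12\partial_k^2\rho\ge1-2y-4y^2\ge\frac12$.
Since $\rho$ is even in $\theta_k$, the function $\rho-\theta_k^2/2$ is nondecreasing in
$|\theta_k|$ on $\Theta_p^d$.

Let $\theta\in\Theta_p$, $\theta'=(\theta_1,\ldots,\theta_d)$ and
$s=\sum_{i>d}|\theta_i/a_i|^p$. Obtain $\theta''\in\Theta_p^d$ from $\theta'$ by replacing
$\theta_k$ with $(|\theta_k|^p+a_k^ps)^{1/p}$. Because $p\le2$, we have
$(\theta_k'')^2\ge\theta_k^2+a_k^2s^{2/p}$ and
$\sum_{i>d}\theta_i^2\le a_{d+1}^2s^{2/p}$. So the risk at $\theta$ is
\[
\rho(\theta')+\sum_{i>d}\theta_i^2\le\rho(\theta')+\tfrac12a_k^2s^{2/p}
\le\rho(\theta'')\le r(\bn,\Theta_p^d)\le r(\bn,\Theta_p).
\]

(ii) Suppose that deleting $X_j$ gives an allocation $\bn'$ with the same minimax risk $r$.
By Lemma \ref{lem_drop}, there is a least favorable prior $\Pi$ for $\bn'$ with $\theta_j=0$.
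For $\theta\sim\Pi$, $s\in(0,1)$ and an independent random sign, the vector
$(1-s)\theta\pm a_js^{1/p}e_j$ lies in $\Theta_p$. Observing $(1-s)\theta$ is equivalent
to observing $\theta$ with more noise. Hence the new prior has Bayes risk at least
$(1-s)^2r+a_j^2s^{2/p}$ under $\bn'$. Since $2/p<1$, this exceeds $r$ for small $s$,
a contradiction.
\end{proof}

\section{Discussion}
\label{sec_disc}

We close with three questions that the above results do not settle.

\paragraph{The order for Sobolev ellipsoids.}
The two sides of \eqref{sob} do not match. We do not know whether $D_n\asymp d_n$,
or even $D_n\sim d_n$. Theorem \ref{th2} shows that no such relation holds for general
ellipsoids and allocations, so a proof would have to use the regularity of $a_i$ and $\eps_i$.

\paragraph{The least favorable prior.}
Theorem \ref{th1} places a least favorable prior on a finite dimensional surface, but does
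not identify it. It would be interesting to know whether its support is finite when the
semi-axes are distinct.

\paragraph{Other classes $\Theta$.}
For $p<2$, Theorem \ref{th4} gives only a sufficient condition on the noise levels.
The analogue of the series test for these bodies is open.

\end{document}
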